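# The price of finding an incumbent in complete global optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

To enclose all global minimal points under nonconvex inequality constraints, a branch-and-bound method has to find a nearly optimal feasible point. We ask how expensive this search is in comparison with the smallest optimality certificate, which may simply guess the point. We consider Lipschitz data on the $n$-dimensional unit cube, accessed by evaluations, with a strictly overestimated Lipschitz constant. The size of the smallest certificate is then comparable to an integral of the improvement function. For $n\ge2$, no rigorous method stays within a bounded factor of it.

This changes if the right-hand side of the constraint is drawn uniformly from an interval whose length $\rho\le1$ is at least the tolerance. Without any constraint qualification, a simple branch-and-bound method exceeds the smallest certificate of the drawn problem by a factor $K^n$ only with probability $O(\log(e/\rho)/K)$. For $n\ge2$ and tolerances up to $1/16$, this bound is optimal among all rigorous methods, including the logarithm. The upper bound extends to bounding procedures of higher order, with the smallest dyadic tree as the benchmark. Constants depend only on the dimension, the order and the overestimation factor.

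**Key words:** Complete global optimization; improvement function; spatial branch-and-bound; instance optimality; smoothed analysis.

## 1 Introduction

Let $X=[0,1]^n$ carry the maximum norm, and let $f,\omega:X\to\mathbb R$ be continuous, with $\max f-\min f\le1$. For a right-hand side $t\in\mathbb R$ we study

$$P(t):\qquad \min_x\ f(x)\quad\text{s.t.}\quad \omega(x)\le t,\ x\in X.$$

Several inequalities are covered by taking $\omega$ as their maximum. We write $S(t)$ for the set of global minimal points and $v(t)$ for the optimal value. The infimum of $f$ over the points with $\omega(x)<t$ is $v_<(t)$. Infima over empty sets are $+\infty$, and we call $t$ feasible if $v(t)<+\infty$.

Schwarze, Stein, Kirst and Rodestock [12] approach the computation of all of $S(t)$ through the improvement function. Their fixed-point set is

$$\mathcal R(t)=\{x\in X\mid \omega(x)\le t,\ f(x)\le v_<(t)\}\supseteq S(t).$$

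Their method ICGO encloses this set with a tolerance $\varepsilon$. They prove that it terminates if $v_<(t)$ is finite and $\sigma=v_<(t)-v(t)<\varepsilon$. Its discarding test depends on a strictly feasible incumbent, which the method itself has to find.

Our question is what this search costs. We compare with a clairvoyant competitor, who knows a minimal point and all the best places to evaluate, and who only has to certify $v(t)$ up to $\varepsilon$. Let $N^*(t)$ be the number of evaluations this competitor needs for 1-Lipschitz data, when the certificate must be valid for a Lipschitz bound $L>1$. Let $T(t)$ be the number of evaluations of the method in Section 3, which also encloses $\mathcal R(t)$. For $t$ uniformly distributed on an interval of length $\rho\in[\varepsilon,1]$ and all $K\ge1$ we prove that

- $T(t)>K^nN^*(t)$ has probability at most $C\log(e/\rho)/K$,
- for $n\ge2$ and $\varepsilon\le1/16$, every rigorous method, randomized or not, exceeds $K^nN^*(t)$ with probability at least $c\min\{1,\log(e/\rho)/K\}$ for some data,
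- the logarithm disappears if the two competitors are compared at a fixed budget, and also in the limit $\varepsilon\to0$ for fixed data and a fixed interval.

The constants $c,C>0$ depend only on $n$ and $L$. In particular, for $n\ge2$, $\varepsilon\le1/16$ and a sufficiently small failure probability $q$, the best possible competitive ratio has the order

$$\big(q^{-1}\log(e/\rho)\big)^n .$$

A perturbation as small as the tolerance thus reduces an unbounded ratio to a polylogarithmic one, with any fixed confidence. These statements concern the drawn problem $P(t)$. They do not provide an enclosure of $S(0)$.

For box constraints the corresponding question has a simple answer. Hansen, Jaumard and Lu [8] showed that Piyavskii's univariate method is within a constant factor of the best certificate. Bachoc, Cesari and Gerchinovitz [2] obtained a multivariate version up to a logarithm, which Zhao [16] has recently removed. Our description of $N^*(t)$ in Section 2 adapts their arguments. With nonconvex constraints the constant ratio is lost, since almost feasible points give no valid upper bounds [11].

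Convergent upper bounds are constructed under regularity conditions in [10, 11]. The worst-case evaluation bounds of [14] accept almost feasible points. Analyses of the cluster problem [6, 9, 15] count boxes under the assumption that the optimal value is already available as an upper bound. They therefore describe the clairvoyant side of our comparison. We know of no earlier bound on the ratio between the two sides for nonconvex constraints.

Comparing an algorithm with certificates is a standard form of instance optimality [7]. Random perturbations of worst-case data were introduced in [13] and combined with competitive analysis in [3]. They are used to control the slack of a constraint in [4], and right-hand side perturbations of the size of the feasibility tolerance are analyzed for the simplex method in [1]. That almost every right-hand side gives a calm problem is classical [5]. A quantitative version of this fact yields only the ratio $\rho^{-n}$ in our setting (Remark 4.4).

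To pass from $1/\rho$ to $\log(1/\rho)$ we compare different right-hand sides. The region that must be *searched* for an incumbent of $P(t)$ must be *proved infeasible* by every certificate of a slightly tighter problem $P(t')$. So whenever the search is much more expensive than the certificate, certificates grow quickly as $t$ decreases. This cannot happen often.

Section 2 expresses the benchmarks by the improvement function, and Section 3 states the method. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists limitations and open questions.

## 2 Certificates and the improvement function

We fix $L>1$ and an order $r\ge1$, and put $p=n/r$. The tolerance satisfies $\varepsilon\in(0,1]$. The letters $c,C,C_1,\dots$ denote positive constants which depend only on $n,r,L$, and $\asymp$ means equality up to such constants. Logarithms without a base are natural.

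### 2.1 Bounding procedures and benchmarks

To *split* a closed cube means to replace it by its $2^n$ congruent sub-cubes. A *dyadic partition* arises from $\{X\}$ by finitely many splits, and its members are *dyadic cubes*. The edge length of a cube $Y$ is $h_Y$.

**Definition 2.1.** *A bounding procedure of order $r$ assigns to each dyadic cube $Y$ continuous functions $f_Y,\omega_Y:Y\to\mathbb R$ with $|f-f_Y|\le h_Y^r/2$ and $|\omega-\omega_Y|\le h_Y^r/2$. Its bounds are*

$$\underline f_Y=f_Y-\tfrac L2h_Y^r,\qquad \overline f_Y=f_Y+\tfrac L2h_Y^r,$$

*and likewise $\underline\omega_Y,\overline\omega_Y$.*

Thus $L$ is the factor by which the error constant is overestimated. On $Y$ we have

$$f-\underline f_Y,\quad \overline f_Y-f,\quad \omega-\underline\omega_Y,\quad \overline\omega_Y-\omega\ \in\ \big[\tfrac{L-1}2h_Y^r,\ Lh_Y^r\big].\tag{1}$$

By the *Lipschitz case* we mean that $f,\omega$ are 1-Lipschitz, $r=1$, and $f_Y,\omega_Y$ are the values at the midpoint of $Y$. For integer $r$ and suitably scaled $C^r$-functions one may use Taylor polynomials of degree $r-1$, taking their maximum in the case of several constraints.

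The lower and upper bounds of $Y$ for $P(t)$ are

$$\lambda_Y=\min\{\underline f_Y(x)\mid x\in Y,\ \underline\omega_Y(x)\le t\},\qquad \beta_Y=\min\{\overline f_Y(x)\mid x\in Y,\ \overline\omega_Y(x)\le t\}.$$

**Definition 2.2.**

*a) $N^{\rm tree}(t)$ is the least cardinality of a dyadic partition whose members all satisfy $\lambda_Y\ge v(t)-\varepsilon$.*

*b) In the Lipschitz case, a nonempty finite set $Z\subseteq X$ is a certificate for $P(t)$ if the following holds. For all $L$-Lipschitz functions $\tilde f,\tilde\omega$ which agree with $f,\omega$ on $Z$, the optimal value $\tilde v(t)$ satisfies $v(t)-\varepsilon\le\tilde v(t)\le v(t)+\varepsilon$. The least cardinality of a certificate is $N^*(t)$.*

*c) A rigorous method evaluates $(f,\omega)$ at adaptively and possibly randomly chosen points. It stops only when these points form a certificate.*

For infeasible $t$, parts a) and b) ask for a proof of infeasibility. The number $N^{\rm tree}(t)$ is the size of the best dyadic branch-and-bound tree when $v(t)$ is given in advance. The number $N^*(t)$ bounds the cost of every rigorous method from below, even if the method is designed for the given data. Any method which evaluates and returns a provably feasible and $\varepsilon$-minimal point, or proves infeasibility, is rigorous.

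### 2.2 The size of the benchmarks

We put

$$\psi_t(x)=\max\{\omega(x)-t,\ f(x)-v(t)+\varepsilon\}.$$

This is the improvement function $\psi_\varepsilon(x,s)$ of [12] for $P(t)$, taken at any $s\in S(t)$. For infeasible $t$ it reduces to $\omega-t$. In both cases it is positive on $X$.

For a continuous function $g>0$ on $X$, call a dyadic cube $Y$ *$g$-critical* if $\min_Yg\le h_Y^r$. There are finitely many such cubes, and their ancestors are $g$-critical as well. Let $\mathcal N(g)$ be their number plus one. Splitting all of them gives a partition $\Pi(g)$ with

$$\mathcal N(g)\le|\Pi(g)|\le2^n\mathcal N(g).$$

**Lemma 2.3.** *If $g\le\kappa g'$ with $\kappa\ge1$, then $\mathcal N(g')\le2^n\kappa^p\mathcal N(g)$.*

*Proof.* Let $k\ge0$ be the least integer with $2^{kr}\ge\kappa$. If $Y$ is $g'$-critical and $h_Y\le2^{-k}$, then its ancestor of edge length $2^kh_Y$ is $g$-critical. Each $g$-critical cube arises from at most $2^{kn}$ cubes in this way. At most $2^{kn}-1$ cubes have an edge length above $2^{-k}$. Hence $\mathcal N(g')\le2^{kn}\mathcal N(g)$, and $2^{kn}\le2^n\kappa^p$. □

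**Proposition 2.4.** *For all $t$ we have $N^{\rm tree}(t)\asymp\mathcal N(\psi_t)$. In the Lipschitz case, moreover,*

$$N^*(t)\ \asymp\ \mathcal N(\psi_t)\ \asymp\ 1+\int_X\frac{dx}{\psi_t(x)^n}.\tag{2}$$

*Proof.* Each $Y\in\Pi(\psi_t/L)$ satisfies $\psi_t>Lh_Y^r$ on $Y$, and hence $\lambda_Y\ge v(t)-\varepsilon$ by (1). Conversely, let all members of a partition $\Pi$ satisfy $\lambda_Y\ge v(t)-\varepsilon$. By (1), the function $g=4\psi_t/(L-1)$ is at least $2h_Y^r$ on each $Y\in\Pi$. All $g$-critical cubes have therefore been split, so that $|\Pi|\ge\mathcal N(g)$. Lemma 2.3 now gives the first assertion.

In the Lipschitz case, let $Z$ consist of the midpoints of the members of $\Pi(\psi_t/L)$ and, for feasible $t$, one point of $S(t)$. For data as in Definition 2.2 b), the function

$$\tilde\psi=\max\{\tilde\omega-t,\ \tilde f-v(t)+\varepsilon\}$$

is $L$-Lipschitz and agrees with $\psi_t$ on $Z$. It is thus positive, which gives $\tilde v(t)\ge v(t)-\varepsilon$. The minimal point gives $\tilde v(t)\le v(t)$. Hence $N^*(t)\le C\mathcal N(\psi_t)$.

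If $\mathcal N(\psi_t)>1$, each $Y\in\Pi(\psi_t)$ has a critical parent, so that $\psi_t\le4h_Y$ on $Y$. This shows $\mathcal N(\psi_t)\le1+4^n\int_X\psi_t^{-n}$.

The remaining inequality follows as in [16, Lemma 1 and Theorem 3]. Given a certificate $Z$, choose $\tilde f(x)=\max_{z\in Z}(f(z)-L\|x-z\|)$, and $\tilde\omega$ likewise. Then

$$0\le\tilde\psi(x)=\max_{z\in Z}\big(\psi_t(z)-L\|x-z\|\big)\qquad\text{for all }x\in X.$$

So the balls with centers $z\in Z$ and radii $\psi_t(z)/L$ cover $X$. On such a ball $\psi_t\ge(1-1/L)\psi_t(z)$ holds. Therefore $\int_X\psi_t^{-n}\le(2/(L-1))^n|Z|$. □

**Example 2.5.** Consider the cusp from [12, Example 2.10], with $f=-x_1$ and $\omega=\max\{x_1^3+x_2,-x_2\}$ on $[-1,1]^2$. Rescaling to our setting affects only constants. With $y=x_2+x_1^3/2$ we have $\omega=x_1^3/2+|y|$. For small $\varepsilon$ it follows that $\psi_0\le5\varepsilon^3$ on the set $\{\varepsilon\le x_1\le2\varepsilon,\ |y|\le\varepsilon^3\}$, which has area $2\varepsilon^4$. Thus (2) gives $N^*(0)\ge c\varepsilon^{-2}$. With Lipschitz bounds, such a cusp is expensive even when the minimal point is known.

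## 3 The branch-and-bound method

### 3.1 The algorithm

The discarding and inclusion tests below follow those of ICGO, with $\varepsilon_{\max}=\delta_{\max}=\varepsilon$ and vanishing inner tolerances. The selection rule is different. We refine breadth-first, but only among the cubes whose lower bound is within $\varepsilon$ of the best one.

**Algorithm 1.** Start with $\Pi=\{X\}$ and repeat the following steps.

1. Put $\lambda=\min_{Y\in\Pi}\lambda_Y$ and $\beta=\min_{Y\in\Pi}\beta_Y$. If $\lambda=+\infty$, report infeasibility and stop.
2. For $Y\in\Pi$ put $O_Y=\{x\in Y\mid\max\{\underline\omega_Y(x)-t,\ \underline f_Y(x)-\beta\}\le0\}$.
3. Test whether $\beta\le\lambda+\varepsilon$ and whether, for all $Y\in\Pi$,
$$\max\{\overline\omega_Y-t,\ \overline f_Y-\lambda\}\le\varepsilon\quad\text{on }O_Y.$$
If so, return $O=\bigcup_YO_Y$ and a point $\tilde y$ at which $\beta$ is attained, and stop.
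4. Call $Y\in\Pi$ *active* if $\lambda_Y\le\lambda+\varepsilon$. Split a largest active cube.

Let $T(t)\le+\infty$ be the number of generated cubes. In the Lipschitz case this is the number of evaluations, and each $O_Y$ is either empty or equal to $Y$.

**Lemma 3.1.** *A report of infeasibility is correct. If Algorithm 1 stops in Step 3, then $\omega(\tilde y)<t$, $f(\tilde y)\le v(t)+\varepsilon$, and*

$$S(t)\subseteq\mathcal R(t)\subseteq O\subseteq\{x\in X\mid\omega(x)\le t+\varepsilon,\ f(x)\le v(t)+\varepsilon\}.$$

*In the Lipschitz case the method is rigorous.*

*Proof.* By (1), $\lambda\le v(t)$ holds throughout. For finite $\beta$, (1) also gives $\omega(\tilde y)<t$ and $v_<(t)\le f(\tilde y)\le\beta$. The inclusions now follow from Steps 2 and 3. In the Lipschitz case the bounds are valid for all $L$-Lipschitz data with the observed midpoint values, so that $\lambda\le\tilde v(t)\le\beta$. □

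### 3.2 The number of cubes

The function $v$ is nonincreasing. For feasible $t$ we define the *margin*

$$\mu(t)=\sup\{m\in[0,\varepsilon/6]\mid v(t-m)\le v(t+m)+\varepsilon/2\}$$

and the function

$$\varphi_t(x)=\max\{\omega(x)-t,\ f(x)-v(t)-\varepsilon,\ \mu(t)\}.$$

In comparison with $\psi_t$, the sign of $\varepsilon$ is reversed, and the function is cut off at the margin.

**Proposition 3.2.** *For infeasible $t$ we have $T(t)\le C\mathcal N(\psi_t)$. For feasible $t$ with $\mu(t)>0$ we have $T(t)\le C\mathcal N(\varphi_t)$.*

*Proof.* By (1) and $\lambda\le v(t)$, every active cube $Y$ contains a point $x$ with

$$\omega(x)-t\le Lh_Y^r,\qquad f(x)-v(t)-\varepsilon\le Lh_Y^r.\tag{3}$$

For infeasible $t$ only $(\psi_t/L)$-critical cubes are thus split, and Lemma 2.3 applies.

Let $t$ be feasible. In a given iteration, let $m$ be the largest value of $Lh_Y^r$ among the active cubes. We claim that the test in Step 3 succeeds if $m<\mu(t)$. In this case

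$$v(t-m)\le v(t+m)+\varepsilon-3m.\tag{4}$$

The value $\lambda$ is attained at a point $x$ of an active cube. This point satisfies $\omega(x)\le t+m$ and $f(x)\le\lambda+m$, so that $v(t+m)\le\lambda+m$. By (4), any $y\in S(t-m)$ satisfies $f(y)\le\lambda+\varepsilon-2m$.

A cube $Y\in\Pi$ containing $y$ is therefore active. From (1) we get $\overline\omega_Y(y)\le t$ and

$$\beta\le\overline f_Y(y)\le\lambda+\varepsilon-m.$$

Consequently every cube with $O_Y\ne\emptyset$ is active. On $O_Y$ we then have $\overline\omega_Y\le t+m$ and $\overline f_Y\le\beta+m\le\lambda+\varepsilon$. This proves the claim.

Each split cube thus satisfies $\mu(t)\le Lh_Y^r$. Together with (3), it is $(\varphi_t/L)$-critical, and Lemma 2.3 completes the proof. □

For $m\searrow0$ one has $v(t-m)\to v_<(t)$ and $v(t+m)\to v(t)$. Since the claim in the proof used only (4), Algorithm 1 terminates whenever $\sigma<\varepsilon$, as ICGO does.

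## 4 Comparison with a clairvoyant method

In this section $N(t)$ stands for $N^{\rm tree}(t)$. In the Lipschitz case, where $p=n$, it may also stand for $N^*(t)$. For $E\subseteq\mathbb R$ we write $|E|$ for the outer Lebesgue measure, so that measurability plays no role in the upper bounds.

**Theorem 4.1.** *Let $f,\omega$ have a bounding procedure of order $r$. Let $t$ be uniformly distributed on an interval $J$ of length $\rho\in(0,1]$, and let $K\ge1$. Then Algorithm 1 satisfies the following estimates, with $C=C(n,r,L)$.*

*a) For $\varepsilon\le\rho$,*
$$\Pr\big[T(t)>K^pN(t)\big]\le\frac{C\log(e/\rho)}K.$$

*b) For $\varepsilon\le\rho$ and every budget $B\ge1$,*
$$\Pr\big[N(t)\le B\ \text{ and }\ T(t)>K^pB\big]\le\frac CK.$$

*c) For fixed data, bounding procedure and $J$,*
$$\limsup_{\varepsilon\searrow0}\ \Pr\big[T(t)>K^pN(t)\big]\le\frac CK.$$

### 4.1 Searches and certificates at different right-hand sides

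For feasible $t$ with $\mu(t)>0$ we put

$$a(t)=\mathcal N(\psi_t)^{1/p}\ge1,\qquad b(t)=\frac{\mathcal N(\varphi_t)^{1/p}}{3\cdot2^r}.$$

These numbers measure the certificate and the search, respectively.

**Lemma 4.2.** *Let $t,t'$ be feasible with positive margins. Then*

$$b(t)\le\frac{\varepsilon}{\mu(t)}\,a(t),\qquad b(t)\le\frac1{\mu(t)}.\tag{5}$$

*If $v(t')\ge v(t)+2\varepsilon$, then also*

$$b(t)\le\frac{t-t'}{\mu(t)}\,a(t').\tag{6}$$

*Proof.* Write $\mu=\mu(t)$. Since $\varphi_t\ge\mu$, we have

$$\psi_t\le\varphi_t+2\varepsilon\le\frac{3\varepsilon}\mu\varphi_t,\qquad 2\le\frac2\mu\varphi_t.$$

The constant function $2$ has $\mathcal N(2)=1$. So Lemma 2.3 gives (5).

If $v(t')\ge v(t)+2\varepsilon$, the monotonicity of $v$ and the definition of the margin imply $t-t'\ge\mu$. Hence

$$\psi_{t'}\le\max\{\omega-t+(t-t'),\ f-v(t)-\varepsilon\}\le\varphi_t+(t-t')\le\frac{2(t-t')}\mu\varphi_t,$$

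and Lemma 2.3 gives (6). □

We divide the feasible right-hand sides into the *steps*

$$I_j=\{t\mid j\varepsilon/2\le v(t)-\min f<(j+1)\varepsilon/2\},\qquad j=0,\dots,\lfloor2/\varepsilon\rfloor.$$

These are at most $3/\varepsilon$ intervals, some possibly empty. If $t\in I_j$ has distance $d$ from the boundary of $I_j$, then $\mu(t)\ge\min\{d,\varepsilon/6\}$. Therefore

$$|\{t\in I_j\mid\mu(t)\le s\}|\le2s\qquad\text{for }0\le s<\varepsilon/6.\tag{7}$$

In particular, we may ignore the null set on which the margin vanishes. Note also that (6) applies whenever $t\in I_j$ and $t'\in I_{j'}$ with $j'\ge j+5$.

For $K\ge7$ let

$$G=\{t\text{ feasible}\mid\mu(t)>0,\ b(t)>Ka(t)\}.$$

By (5), we have $\mu<\varepsilon/K<\varepsilon/6$ on $G$. The next lemma shows that $G$ is sparse on each scale of the margin. It uses the function $\theta(s)=s\log(e/s)$, which increases on $(0,1]$.

**Lemma 4.3.** *For every bounded interval $J'$ and $0<\ell\le1/K$,*

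$$|\{t\in G\cap J'\mid\ell<\mu(t)\le2\ell\}|\ \le\ \frac{20}K\big(|J'|+\theta(K\ell)\big).$$

*Proof.* Let $E$ be the set on the left, and assume that it is nonempty. Group the steps which meet $E$ by their index modulo 5, and let the largest group have $M$ members. By (7), each step contains a part of $E$ of measure at most $4\ell$. Hence $|E|\le20M\ell$.

Choose one point of $E$ in each step of the largest group, and order these points as $t_1>\dots>t_M$. With $g_i=t_i-t_{i+1}$, the definition of $G$ and (6) give

$$b(t_{i+1})>Ka(t_{i+1})\ge\frac{K\ell}{g_i}\,b(t_i).$$

We have $b(t_1)>K$, and $b(t_M)\le1/\ell$ by (5). Multiplying the inequalities and using $\log z\ge1-1/z$, we obtain

$$\log\frac1{K\ell}\ \ge\ \sum_{i<M}\log\frac{K\ell}{g_i}\ \ge\ M-1-\frac{|J'|}{K\ell}.$$

This is equivalent to $M\ell\le(|J'|+\theta(K\ell))/K$. □

### 4.2 Proof of Theorem 4.1

By Propositions 2.4 and 3.2, there is a constant $C_1\ge1$ with $a\le C_1N^{1/p}$ and $T^{1/p}\le C_1b$ for feasible $t$ with positive margin, and with $T^{1/p}\le C_1^2N^{1/p}$ for infeasible $t$. The assertions are trivial for $K<7C_1^2$ if $C$ is large enough. For larger $K$, infeasible $t$ do not contribute. After replacing $K$ by $K/C_1^2$, it suffices to estimate $|G\cap J|$ in parts a) and c). In part b) it suffices to estimate the measure of

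$$G_\alpha=\{t\in G\cap J\mid a(t)\le\alpha,\ b(t)>K\alpha\},\qquad\alpha=C_1B^{1/p}.$$

*Part a).* Put $k_0=\lceil\log_2(1/\rho)\rceil\le2\log(e/\rho)$. By (7), the points with $\mu\le2^{-k_0}\varepsilon/K$ have measure at most

$$\frac3\varepsilon\cdot\frac{2\rho\varepsilon}K=\frac{6\rho}K.$$

The remaining points of $G\cap J$ are covered by Lemma 4.3 with $\ell=2^{-k}\varepsilon/K$, $k=1,\dots,k_0$. Since $\varepsilon\le\rho$,

$$\sum_{k\ge1}\theta(2^{-k}\varepsilon)=\theta(\varepsilon)+2\varepsilon\log2\le3\theta(\rho).$$

We arrive at

$$|G\cap J|\le\frac{6\rho+20k_0\rho+60\,\theta(\rho)}K\le\frac{106\,\rho\log(e/\rho)}K.$$

*Part b).* Fix a residue modulo 5, and consider the steps with this residue which meet $G_\alpha$. Choose an arbitrary point of $G_\alpha$ in each of them, say $t_1>\dots>t_M$. For $i<M$, (6) gives

$$K\alpha<b(t_i)\le\frac{t_i-t_{i+1}}{\mu(t_i)}\,\alpha.$$

Together with $\mu(t_M)<\varepsilon/K$, this yields $\sum_i\mu(t_i)\le(\rho+\varepsilon)/K\le2\rho/K$. As the points were arbitrary, the same bound holds for the sum of the suprema of $\mu$ over the parts of $G_\alpha$ in these steps. Applying (7) and summing over the five residues gives $|G_\alpha|\le20\rho/K$.

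*Part c).* Fix a sequence of tolerances tending to zero. The monotone function $v$ is differentiable at almost every feasible $t$. At such a point,

$$\mu(t)/\varepsilon\ \to\ \nu(t):=\min\{1/6,\ 1/(4|v'(t)|)\}>0.$$

Let $\zeta>0$. By Egorov's theorem there are finitely many compact sets

$$F_k\subseteq\{t\in J\mid2^{-k}<\nu(t)\le2^{1-k}\},\qquad k\ge1,$$

on which the convergence is uniform, and which cover the feasible part of $J$ up to measure $\zeta$. For small $\varepsilon$, the margin on $F_k$ lies in $(2^{-k-1}\varepsilon,2^{2-k}\varepsilon]$, a union of three dyadic ranges.

Cover $F_k$ by finitely many intervals of total length at most $|F_k|+2^{-k}\zeta$, and apply Lemma 4.3 to each interval and each range. The finitely many $\theta$-terms tend to zero. Hence

$$\limsup|G\cap J|\le\zeta+60(\rho+\zeta)/K,$$

and $\zeta\searrow0$ completes the proof. □

**Remark 4.4.** The first inequality in (5) bounds the ratio by the condition number $\varepsilon/\mu(t)$. Combined with (7) alone, it gives the probability $C/(\rho K)$ in part a). For $\rho=\varepsilon$ this corresponds to a competitive ratio of order $\varepsilon^{-p}$. The improvement to $\log^p(e/\varepsilon)$ is due to (6).

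## 5 A matching lower bound

The logarithm in Theorem 4.1 a) comes from a sum over the scales of the margin. We now show that logarithmically many scales can contribute at the same time, for every method. As usual, randomized methods are assumed to be measurable.

**Theorem 5.1.** *Consider the Lipschitz case with $n\ge2$ and $f(x)=x_1$. Let $J$ be an interval of length $\rho\le1$, let $0<\varepsilon\le\min\{\rho,1/16\}$, and let $K\ge1$. Let $T_{\mathcal M}(t)$ be the number of evaluations of a rigorous method $\mathcal M$. Then the following holds with $c=c(n,L)>0$, where the probability refers to a uniform $t\in J$ and to the randomness of $\mathcal M$.*

*a) For some 1-Lipschitz function $\omega$,*
$$\Pr\big[T_{\mathcal M}(t)>K^nN^*(t)\big]\ge c\min\Big\{1,\frac{\log(e/\rho)}K\Big\}.$$

*b) For some 1-Lipschitz function $\omega$ and some budget $B\ge1$,*
$$\Pr\big[N^*(t)\le B\ \text{ and }\ T_{\mathcal M}(t)>K^nB\big]\ge\frac cK.$$

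The function $\omega$ will have many plateaus, each with one hidden dent. For $t$ just below the level of a plateau, the dent contains the minimal points. A certificate can guess it, while a method has to search the plateau. The difficulty is to arrange the levels so that the higher plateaus remain cheap to exclude.

We first pass to a subinterval of $J$ of length $\varepsilon\lfloor\min\{\rho,1/16\}/\varepsilon\rfloor\ge\rho/32$, which costs at most a factor $32$ in probability. After a shift we may thus assume that $J=[0,\rho]$, where $\rho\le1/16$ is a multiple of $\varepsilon$. Put

$$\Lambda=\Big\lfloor\log_4\frac1{4\rho}\Big\rfloor\ge1,$$

so that $\Lambda\ge c\log(e/\rho)$. With a parameter $\kappa\ge8\Lambda$, to be fixed later, define for $k=1,\dots,\Lambda$

$$D_k=2^{-\Lambda-k}\varepsilon,\qquad\ell_k=D_k/\kappa,\qquad w_k=2^{-3k/2},\qquad Q_k=\varepsilon w_kD_k^{-n}.$$

These numbers satisfy

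$$D_k\le\varepsilon/4,\qquad\ell_k\le\varepsilon/32,\qquad w_k\ge\varepsilon,\qquad Q_k\ge4^\Lambda\varepsilon^{1-n}\ge1.\tag{8}$$

### 5.1 The levels

The *candidates of class $k$* are the $\rho/(2D_k)$ odd multiples of $D_k$ in $(0,\rho)$. With $\gamma=1/(4n)$ and $\eta=(2^\gamma-1)/8$, put

$$R_{kj}=\eta\,2^{-\gamma(j-k)}D_k+\ell_k\qquad\text{for }k<j.$$

We delete a candidate of class $j$ if it lies within distance $R_{kj}$ of a candidate of some class $k<j$. The remaining ones are the *levels* $\tau_1>\dots>\tau_M$, and $k(i)$ denotes the class of $\tau_i$. All levels are multiples of $D_\Lambda$, and no candidate of class 1 is deleted. Hence

$$4^{-\Lambda}\varepsilon\le\tau_i-\tau_{i+1}\le\varepsilon/2,\qquad M\le1/(4\varepsilon).\tag{9}$$

**Lemma 5.2.**

*a) The intervals $J_i=[\tau_i-\ell_{k(i)},\tau_i)$ are disjoint subsets of $J$. Those of each class have total length at least $\rho/(4\kappa)$.*

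*b) Fix $i$ and put $k=k(i)$. For $l<i$ the numbers $d_l=\tau_l-\tau_i-\ell_{k(l)}$ are positive, and*
$$\sum_{l<i}\varepsilon\,w_{k(l)}\,d_l^{-n}\le CQ_k.$$

*Proof.* a) Two levels of classes $k\le j$ are more than $\ell_k$ apart, and a level of class $k$ is at least $D_k$. This shows the first statement.

For $k<j$, a candidate of class $k$ is an even multiple of $D_j$. It therefore causes the deletion of at most $2R_{kj}/D_j$ odd multiples of $D_j$. The number of deletions in class $j$ is at most

$$\sum_{k<j}\frac\rho{2D_k}\cdot\frac{2R_{kj}}{D_j}\le\frac\rho{D_j}\Big(\frac\eta{2^\gamma-1}+\frac\Lambda\kappa\Big)\le\frac\rho{4D_j}.$$

So at least $\rho/(4D_j)$ levels remain, each with an interval of length $D_j/\kappa$.

b) Fix a class $j$, and put $s=|j-k|$, $D=\max\{D_j,D_k\}$ and $d=\eta2^{-\gamma s}D$. By construction, the numbers $d_l$ with $k(l)=j$ are at least $d$ and are at least $D_j$ apart. Since $n\ge2$,

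$$\sum_{l<i,\ k(l)=j}d_l^{-n}\le d^{-n}+\frac{d^{1-n}}{D_j}\le\frac{2D}{D_j}\,d^{-n}.$$

After multiplication by $\varepsilon w_j$, the right-hand side equals

$$2\eta^{-n}Q_k\,2^{s(7/4-n)}\quad\text{for }j\le k,\qquad 2\eta^{-n}Q_k\,2^{-s/4}\quad\text{for }j>k.$$

Both terms are at most $2\eta^{-n}Q_k2^{-s/4}$, which is summable over $j$. □

### 5.2 The constraint function

To the level $\tau_i$, of class $k$, we assign the box

$$H_i=[2i\varepsilon,\ 2i\varepsilon+\varepsilon/4]\times[0,w_k]\times[0,1]^{n-2}.$$

It lies in $X$ by (9). By (8), its edges have length at least $2\ell_k$. It thus contains

$$m_k\ \ge\ \frac{\operatorname{vol}H_i}{(4\ell_k)^n}\ =\ 4^{-n-1}\kappa^nQ_k\tag{10}$$

disjoint open cubes of edge length $2\ell_k$. We select one of them as the *dent* $U_i$, with center $z_i$, and define

$$\omega_i(x)=\tau_i+\min\{\operatorname{dist}(x,H_i),\ \|x-z_i\|-\ell_{k(i)}\},\qquad\omega=\min_i\omega_i.$$

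Let $\omega^{(i)}$ arise from $\omega$ by replacing $\omega_i$ with $\tau_i+\operatorname{dist}(\cdot,H_i)$. Both $\omega$ and $\omega^{(i)}$ are 1-Lipschitz. They agree outside $U_i$, since there $\|x-z_i\|-\ell_{k(i)}=\operatorname{dist}(x,U_i)\ge\operatorname{dist}(x,H_i)$.

**Lemma 5.3.** *For every choice of the dents and every $t\in J_i$,*

*a) each certificate for $P(t)$ contains a point of $U_i$,*

*b) $N^*(t)\le C_2Q_{k(i)}$, where $C_2\ge1$ does not depend on $\kappa$.*

*Proof.* For all $l$ and $x$ we have

$$\omega_l(x)-t\ \ge\ \tau_l-\tau_i-\ell_{k(l)}+\operatorname{dist}(x,H_l).\tag{11}$$

In view of (8), (9) and $\operatorname{dist}(x,H_l)\ge2l\varepsilon-x_1$, this implies

$$\omega_l(x)-t\ \ge\ 2i\varepsilon-x_1+\tfrac32(l-i)\varepsilon-\varepsilon/32\qquad\text{for }l\ge i.\tag{12}$$

The point $z_i$ is feasible, so that $v(t)\le2i\varepsilon+\varepsilon/4$ and

$$\psi_t(x)\ge x_1-2i\varepsilon+3\varepsilon/4.\tag{13}$$

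a) Let $\omega^{(i)}(x)\le t$. The minimum defining $\omega^{(i)}(x)$ is not attained for $l<i$, by (11) and $d_l>0$. It is not attained for $l=i$ either, since $\tau_i>t$. So (12) gives

$$x_1\ge2i\varepsilon+\tfrac32\varepsilon-\varepsilon/32>v(t)+\varepsilon.$$

The optimal value for $\omega^{(i)}$ thus exceeds $v(t)+\varepsilon$. Hence a set on which $\omega$ and $\omega^{(i)}$ agree is not a certificate.

b) We estimate the integral in (2) in two parts.

*Part 1: points with $\psi_t(x)<\varepsilon/4$.* By (13) they satisfy $x_1<2i\varepsilon-\varepsilon/2$. By (12), we then have $\omega(x)=\omega_l(x)$ for some $l<i$. Now (11) yields $\operatorname{dist}(x,H_l)<\varepsilon/4$ and $\psi_t(x)\ge d_l$. The points of $X$ within this distance of $H_l$ have volume at most $\varepsilon w_{k(l)}$, by (8). Lemma 5.2 b) therefore bounds this part of the integral by $CQ_{k(i)}$.

*Part 2: points with $\psi_t(x)\ge\varepsilon/4$.* For $x_1\le2i\varepsilon$ and all $l$ we have

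$$\omega_l(x)-t\ge\tfrac12\,4^{-\Lambda}(2i\varepsilon-x_1)-\varepsilon/32.$$

For $l\ge i$ this follows from (12). For $l<i$ it follows from (11), (9) and $\operatorname{dist}(x,H_l)\ge\frac124^{-\Lambda}(2l\varepsilon-x_1)$.

Together with (13), the condition $\psi_t(x)\le u$ with $u\ge\varepsilon/4$ thus implies

$$-u\le2i\varepsilon-x_1\le3\cdot4^\Lambda u.$$

Hence $\operatorname{vol}\{\psi_t\le u\}\le4^{\Lambda+1}u$. This part of the integral is at most

$$n\int_{\varepsilon/4}^\infty4^{\Lambda+1}u^{-n}\,du\le C\,4^\Lambda\varepsilon^{1-n}\le CQ_{k(i)}.$$

The assertion follows from (2) and $Q_{k(i)}\ge1$. □

### 5.3 Proof of Theorem 5.1

Choose the dents independently and uniformly. Fix $t\in J_i$ with $k=k(i)$, all dents other than $U_i$, and the random choices of $\mathcal M$. Let $Z$ consist of the first $\lfloor m_k/2\rfloor$ points which $\mathcal M$ evaluates for the data $(f,\omega^{(i)})$, or of all points if it stops earlier.

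The set $Z$ does not depend on $U_i$, so it misses $U_i$ with probability at least $1/2$. In this event $\mathcal M$ begins with the same evaluations for $(f,\omega)$. By Lemma 5.3 a) it cannot stop during these evaluations. Hence

$$\Pr\big[T_{\mathcal M}(t)>m_k/2\big]\ge1/2\qquad\text{for each }t\in J_i.\tag{14}$$

Now put

$$\kappa=\max\big\{8\Lambda,\ (2\cdot4^{n+1}C_2)^{1/n}K\big\}.$$

By (10) and Lemma 5.3 b), we have $m_k/2\ge K^nC_2Q_k\ge K^nN^*(t)$ on $J_i$. Integrate (14) over $t$ and use Lemma 5.2 a). On average over the dents, the event in part a) has probability at least $\Lambda/(8\kappa)$. Some fixed choice of the dents attains this bound, which proves a).

For b), take $B=C_2Q_1$ and use only the intervals of class 1. Running the construction with $\Lambda=1$ instead of the value above is permitted, because apart from the size of $\Lambda/(8\kappa)$ we only used $\Lambda\ge1$ and $4^\Lambda\rho\le1/4$. Then $\kappa\le CK$, and the probability is at least $1/(8\kappa)\ge c/K$. □

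**Corollary 5.4.** *Consider the Lipschitz case with $n\ge2$, $\rho\le1$ and $\varepsilon\le\min\{\rho,1/16\}$. Let $R(q)$ be the infimum of all $R$ such that some rigorous method satisfies $\Pr[T_{\mathcal M}(t)>R\,N^*(t)]\le q$ for all 1-Lipschitz data. There is $q_0=q_0(n,L)>0$ such that*

$$R(q)\asymp\big(q^{-1}\log(e/\rho)\big)^n\qquad\text{for }0<q\le q_0.$$

*Algorithm 1 attains this order without knowing $J$ or $q$.*

*Proof.* Apply Theorem 4.1 a) with $K=C\log(e/\rho)/q$. For $q\le c/2$, apply Theorem 5.1 a) with $K=c\log(e/\rho)/(2q)$. □

**Remark 5.5.** For $n\ge2$ the randomness of $t$ cannot be dispensed with. Estimate (14) holds at each single $t\in J_i$, and $K$ is arbitrary. After subtracting $t$ from $\omega$, every rigorous method therefore has an unbounded ratio on problems $P(0)$, at any fixed tolerance $\varepsilon\le1/16$. For $t$ in the interior of $J_i$, the minimal points lie in a cube around $z_i$ whose interior is strictly feasible. So this happens even under the sequential Slater condition of [12].

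## 6 Final remarks

The improvement function determines the size of certificates, and with the sign of the tolerance reversed it bounds the cost of the search. Inequality (6) links these two roles. One consequence is that tree sizes derived for a known optimal value carry over to a method without this knowledge, for most right-hand sides and up to the factors in Theorem 4.1.

Our constants grow exponentially with $n$ and deteriorate as $L\searrow1$. We count evaluations and cubes, not arithmetic operations. The upper bounds are proved for the selection rule of Algorithm 1, and we do not claim them for the original rule of ICGO.

For $r>1$ the benchmark is the best dyadic tree for the same bounding procedure, not an arbitrary certificate. We do not know whether the logarithm in Theorem 4.1 a) is necessary in that case, or for $n=1$. The construction of Section 5 needs the exponent $3/2$ in $w_k$ to lie strictly between $1$ and $n$, so it does not extend to the univariate case.

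## References

[1] Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613 (2025)

[2] Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. Advances in Neural Information Processing Systems **34** (2021). arXiv:2102.01977

[3] Becchetti, L., Leonardi, S., Marchetti-Spaccamela, A., Schäfer, G., Vredeveld, T.: Average-case and smoothed competitive analysis of the multilevel feedback algorithm. Mathematics of Operations Research **31**(1), 85–108 (2006)

[4] Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing **35**(4), 855–881 (2006)

[5] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[6] Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. Journal of Global Optimization **5**(3), 253–265 (1994)

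[7] Grossman, T., Komargodski, I., Naor, M.: Instance complexity and unlabeled certificates in the decision tree model. ECCC Report TR19-113 (2019)

[8] Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. Mathematics of Operations Research **16**(2), 334–350 (1991)

[9] Kannan, R., Barton, P.I.: The cluster problem in constrained global optimization. Journal of Global Optimization **69**(3), 629–676 (2017)

[10] Kirst, P., Füllner, C.: On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. Computational Optimization and Applications (2025). doi:10.1007/s10589-025-00652-5

[11] Kirst, P., Stein, O., Steuermann, P.: Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints. TOP **23**(2), 591–616 (2015)

[12] Schwarze, S., Stein, O., Kirst, P., Rodestock, M.: The improvement function in branch-and-bound methods for complete global optimization. Preprint (December 2025)

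[13] Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM **51**(3), 385–463 (2004)

[14] Vinod, A.P., Israel, A., Topcu, U.: Constrained, global optimization of functions with Lipschitz continuous gradients. arXiv:2011.08997 (2020)

[15] Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. Journal of Global Optimization **58**(3), 429–438 (2014)

[16] Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
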